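# Prequential Randomness, Prefix by Prefix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the algorithmic evaluation of probability forecasts for binary outcomes. Vovk and Shen proved that a sequence of forecasts and outcomes is unpredictable exactly when its outcomes are typical for some forecasting system that issues those forecasts. We strengthen their theorem to a statement about all prefixes of all sequences, random or not. For each sequence there is one such forecasting system whose Levin–Schnorr deficiency matches the prequential deficiency at every time $n$ to within $K(n)+O(1)$, where $K$ is prefix complexity. This accuracy is optimal: a computable function $g$ with non-negative integer values can replace $K$ if and only if $\sum_n2^{-g(n)}<\infty$. The same system keeps the deficiency of typicalness below $d+K(d)+O(1)$ for as long as the prequential deficiency has not exceeded $d$. For infinitely many $d$, some sequence forces a loss of $\log d-2\log\log d$ here, even for the Levin–Schnorr deficiency.

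## 1 Introduction

A probability forecaster can be judged in two ways. We can bet against the forecasts he actually made, in keeping with Dawid's prequential principle [5]. Or we can look for a probability model that would have made the same forecasts, and test the outcomes against that model. Vovk and Shen [17, 18] showed that the two methods accept the same infinite sequences. Their theorem is the prequential form of the equivalence between unpredictability and typicalness due to Schnorr [14] and Levin [8].

Each method, however, produces more than a final verdict. At every time $n$ it reports an amount of evidence against the forecaster, the *deficiency*, which may rise and fall. In this paper we ask whether one model can account for the whole course of the prequential deficiency. This is easy at any one time, but the best model changes with $n$. We show that one model serves at all times with a logarithmic error, and that the error cannot be removed.

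Vovk and Shen note in Section 6 of [17] that their deficiencies are approximately equal when the model is optimized for the sequence at hand, and they ask for optimal inequalities. Related and later work treats on-line randomness [4], the non-algorithmic counterpart of their theorem [16, 18], and interval forecasts [13]. Bienvenu et al. ([3], Section 9.2) also minimize a deficiency over the models consistent with a sequence. Novikov [12] compares different deficiencies for one computable measure. We know of no earlier result that gives one model following the prequential deficiency at all times, or that bounds the accuracy of such a model from below.

Our upper bound uses the compactness argument of Levin [9] and the backward induction of [17]. The new step is an accounting argument applied to the approximations of the universal gambler. The lower bounds use the game method [11], which Muchnik [10] and Bauwens [2] applied to on-line betting. Inductions that raise the opponent's cost a little at each step go back to Gács [6]; see also [1]. Our games add a device by which the forecasts select one of several strategies after the opponent has answered them all.

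### The prequential setting

We mostly keep the notation of [17]. Let $\Pi:=([0,1]\times\{0,1\})^\infty$ be the set of sequences $(p_1,y_1,p_2,y_2,\ldots)$ of forecasts and outcomes, and let $\Omega:=\{0,1\}^\infty$. The corresponding sets of finite sequences are $\Pi^\diamond$ and $\Omega^\diamond$, and $\Box$ is the empty sequence. For a sequence $x$, we write $|x|$ for the number of its outcomes, $x^k$ for its prefix with $k$ outcomes, and $\bar x$ for the sequence of its outcomes. A sequence counts as its own prefix and extension. Two binary strings are *incomparable* if neither is a prefix of the other.

A *forecasting system* is a point $\phi$ of the compact space $\Phi:=[0,1]^{\Omega^\diamond}$. It *agrees* with a finite or infinite sequence if each forecast in the sequence satisfies $p_k=\phi(y_1,\ldots,y_{k-1})$. For $x\in\Pi^\diamond$ put
$$P(x):=\prod_{k:\,y_k=1}p_k\prod_{k:\,y_k=0}(1-p_k).$$
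A forecasting system $\phi$ defines a probability measure $\mathbb P_\phi$ on $\Omega$. Writing $\mathbb P_\phi(y)$ for the probability of the set of extensions of $y$, we have $\mathbb P_\phi(\bar x)=P(x)$ whenever $\phi$ agrees with $x$.

### Further notation

Logarithms are binary, $0\cdot\infty=0$, and $a/0=\infty$ for $a>0$. The prefix complexity $K(n)$ of an integer $n\ge0$ is upper semicomputable and satisfies $\sum_n2^{-K(n)}\le1$ and $K(n+1)=K(n)+O(1)$. If $g$ is computable and $\sum_n2^{-g(n)}<\infty$, then $K\le g+O(1)$; see [15]. Appendix A lists the facts (E1)–(E3) about semicomputability that we use.

## 2 Unpredictability

A *superfarthingale* is a function $V:\Pi^\diamond\to[0,\infty]$ such that
$$V(x)\ge(1-p)V(x,p,0)+pV(x,p,1)$$
for all $x\in\Pi^\diamond$ and $p\in[0,1]$. Among the lower semicomputable superfarthingales with $V(\Box)\le1$ we fix one, $U$, that is largest up to a constant factor (Lemma 6). The prequential deficiency, or *deficiency of unpredictability*, is
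$$\mathrm{DU}(x):=\log U(x)\quad(x\in\Pi^\diamond),\qquad \mathrm{DU}(\pi):=\sup_n\mathrm{DU}(\pi^n)\quad(\pi\in\Pi).$$
A sequence $\pi$ is *unpredictable* if $\mathrm{DU}(\pi)<\infty$.

Call a finite set $A\subseteq\Pi^\diamond$ a *cut* if some forecasting system agrees with all its elements and distinct elements have incomparable outcome strings. A cut is *above* $z$ if all its elements extend $z$.

**Lemma 1.** *For every $R:\Pi^\diamond\to[0,\infty]$ there is a least superfarthingale $\hat R\ge R$, and*
$$P(z)\hat R(z)=\sup_A\sum_{x\in A}P(x)R(x),\tag{1}$$
*where $A$ ranges over the cuts above $z$. If $R$ is lower semicomputable, so is $\hat R$. If $R$ is computable and vanishes beyond a given length, then $\hat R$ is computable. Both statements hold uniformly.*

*Proof.* Put $R^{(0)}:=R$ and
$$R^{(k+1)}(z):=\max\Bigl\{R(z),\ \sup_p\bigl[(1-p)R^{(k)}(z,p,0)+pR^{(k)}(z,p,1)\bigr]\Bigr\}.$$
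These functions increase with $k$, and their limit $\hat R$ is a superfarthingale. By induction they lie below every superfarthingale that dominates $R$.

A cut above $z$ is either $\{z\}$ or, for one value of $p$, the union of a cut above $(z,p,0)$ and a cut above $(z,p,1)$. Conversely, every such union is a cut. By induction, $P(z)R^{(k)}(z)$ is the supremum in (1) restricted to sequences of length at most $|z|+k$. This proves (1).

The remaining claims follow from (E1) and (E3), since $\hat R=R^{(s)}$ when $R$ vanishes beyond length $s$. □

In particular, for every superfarthingale $V$ and every cut $A$ above $z$,
$$\sum_{x\in A}P(x)V(x)\le P(z)V(z).\tag{2}$$

**Lemma 2.** *The function $U$ is positive, and $U(x)=\infty$ exactly when $P(x)=0$. It is the limit of a non-decreasing computable sequence $U_1,U_2,\ldots$ of computable superfarthingales with finite values.*

*Proof.* The function $2^{-|x|}/P(x)$ is a lower semicomputable superfarthingale, so a multiple of $U$ dominates it. Also $P(x)U(x)\le1$ by (2). This gives the first statement. For the second, take the approximations $f_s$ to $U$ from (E2) and put $U_s:=\hat f_s$. Then $f_s\le U_s\le U$. □

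## 3 Typicalness

We use three standard deficiencies relative to a forecasting system. Each has access to all of $\phi$, including its values off the realized path.

A *uniform test* is a lower semicomputable function $T:\Omega\times\Phi\to\{0,1,\ldots,\infty\}$ with $\mathbb P_\phi\{\omega\mid T(\omega,\phi)\ge r\}\le2^{-r}$ for all $\phi$ and all integers $r\ge0$. Some uniform test is largest up to an additive constant ([17], Lemma 3, following [9]), and from now on $T$ denotes such a test. The *deficiency of typicalness* of $y\in\Omega^\diamond$ is
$$\mathrm{DT}(y,\phi):=\min\{T(\omega,\phi)\mid\omega\text{ extends }y\}.$$
It is lower semicomputable by (E3), and $T(\omega,\phi)=\sup_n\mathrm{DT}(\omega^n,\phi)$ by lower semicontinuity.

A *uniform semimeasure* is a lower semicomputable function $\mu:\Omega^\diamond\times\Phi\to[0,\infty]$ with
$$\mu(y\mid\phi)\ge\mu(y0\mid\phi)+\mu(y1\mid\phi).\tag{3}$$
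Its *mass* at $\phi$ is $\mu(\Box\mid\phi)$. Let $M$ be largest, up to a constant factor, among the uniform semimeasures whose mass is everywhere at most 1. Let $m$ be largest, up to a constant factor, among the non-negative lower semicomputable functions with $\sum_ym(y\mid\phi)\le1$ for all $\phi$. Both exist (Lemma 6) and are positive. Put
$$\mathrm{DM}(y,\phi):=\log\frac{M(y\mid\phi)}{\mathbb P_\phi(y)},\qquad \mathrm{DK}(y,\phi):=\log\frac{m(y\mid\phi)}{\mathbb P_\phi(y)}.$$
We call DM the *Levin–Schnorr deficiency*. It is the logarithm of the capital of the universal gambler who knows $\phi$, so it is the direct counterpart of DU. The deficiency DK is its analogue based on prefix complexity.

**Lemma 3.** *Suppose $\phi$ agrees with $\pi\in\Pi$, and let $\omega:=\bar\pi$. With constants independent of $\pi$, $\phi$ and $n$,*

*(a)* $\mathrm{DU}(\pi^n)\le\mathrm{DM}(\omega^n,\phi)+O(1)$;

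*(b)* $\mathrm{DM}(\omega^n,\phi)\le\mathrm{DK}(\omega^n,\phi)+K(n)+O(1)$;

*(c)* $\max_{k\le n}\mathrm{DM}(\omega^k,\phi)\le\mathrm{DT}(\omega^n,\phi)+O(1)$.

*Proof.* (a) Given $(y,\phi)$, let $x$ be the sequence with outcomes $y$ with which $\phi$ agrees. Then $(y,\phi)\mapsto P(x)U(x)$ is a uniform semimeasure of mass at most 1. This settles the case $P(\pi^n)>0$. Otherwise the right-hand side is infinite.

(b) The sum of $2^{-K(|y|)}M(y\mid\phi)$ over all $y$ is at most 1.

(c) By (3), the event $\{\omega\mid\exists k:\mathrm{DM}(\omega^k,\phi)>r\}$ has probability at most $2^{-r}$. For $r=1,2,\ldots$ these events are the sets $\{T'\ge r\}$ of a uniform test $T'$. We have $T'\ge\mathrm{DM}(y,\phi)-1$ on all extensions of $y$. □

For $\pi\in\Pi$ with outcomes $\omega$, put
$$\mathrm{DM}(\pi):=\inf_\phi\sup_n\mathrm{DM}(\omega^n,\phi),\qquad\mathrm{DT}(\pi):=\inf_\phi T(\omega,\phi),$$
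where $\phi$ ranges over the forecasting systems that agree with $\pi$. A sequence $\pi$ is *typical* if $\mathrm{DT}(\pi)<\infty$.

## 4 Main results

**Theorem 1.** *There is a constant $C$ with the following property. For every $\pi\in\Pi$, with outcomes $\omega$, there is a forecasting system $\phi$ agreeing with $\pi$ such that, for all $n\ge0$,*
$$\mathrm{DK}(\omega^n,\phi)-C\le\mathrm{DU}(\pi^n)\le\mathrm{DM}(\omega^n,\phi)+C,\tag{4}$$
$$\mathrm{DM}(\omega^n,\phi)\le\mathrm{DU}(\pi^n)+K(n)+C,\tag{5}$$
*and, for every integer $d\ge0$ with $d\ge\max_{k\le n}\mathrm{DU}(\pi^k)$,*
$$\mathrm{DT}(\omega^n,\phi)\le d+K(d)+C.\tag{6}$$

The theorem does not assume that $\pi$ is random. For example, if all $P(\pi^n)$ are positive, the sequences $\mathrm{DU}(\pi^n)/n$ and $\mathrm{DM}(\omega^n,\phi)/n$ differ by $O(\log n/n)$, however much they oscillate. Taking suprema over $n$ recovers the theorem of Vovk and Shen, together with an explicit form of their approximate equality.

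**Corollary 1.** *For all $\pi\in\Pi$ and all integers $d\ge\max\{0,\mathrm{DU}(\pi)\}$,*
$$\mathrm{DT}(\pi)\le d+K(d)+O(1).$$
*For all $\pi\in\Pi$ we have $\mathrm{DU}(\pi)\le\mathrm{DM}(\pi)+O(1)$ and $\mathrm{DM}(\pi)\le\mathrm{DT}(\pi)+O(1)$. In particular, the unpredictable sequences are exactly the typical ones.*

The next theorem determines the possible computable error terms in (5).

**Theorem 2.** *Let $g$ be a computable function from the non-negative integers to the non-negative integers. If $\sum_n2^{-g(n)}<\infty$, then (5) holds with $g$ in place of $K$ and a constant depending on $g$. If the series diverges, there is $\pi\in\Pi$, with all forecasts in $\{1/3,2/3\}$ and with outcomes $\omega$, such that every $\phi$ agreeing with $\pi$ satisfies*
$$\limsup_{n\to\infty}\bigl(\mathrm{DM}(\omega^n,\phi)-\mathrm{DU}(\pi^n)-g(n)\bigr)=\infty.$$

Thus an error of $\log n+2\log\log n+O(1)$ can always be achieved, and an error of $\log n+\log\log n+O(1)$ cannot. By Corollary 1, the sequence in Theorem 2 is not unpredictable. A logarithmic loss occurs among unpredictable sequences too.

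**Theorem 3.** *For infinitely many integers $d>0$ there is $\pi\in\Pi$ with*
$$\mathrm{DU}(\pi)\le d\quad\text{and}\quad\mathrm{DM}(\pi)\ge d+\log d-2\log\log d.$$

Since $K(d)\le\log d+2\log\log d+O(1)$, the bound (6) is optimal up to $O(\log\log d)$, even with the smaller quantity DM on its left-hand side.

*Remark 1.* For a computable non-atomic measure, Novikov ([12], Theorem 2) found a logarithmic gap between Martin-Löf's deficiency and the supremum of the Levin–Schnorr deficiency. That gap separates tests from gambling. Theorems 2 and 3 compare two gamblers, one who sees the forecasts as they are issued and one who knows the forecasting system.

*Remark 2.* At a single time there is no loss. Let $R(x)$ be the minimum of $M(\bar x\mid\phi)/P(x)$ over the $\phi$ agreeing with $x$. It is lower semicomputable by (E3). If $\phi$ agrees with all elements of a cut $A$, then
$$\sum_{x\in A}P(x)R(x)\le\sum_{x\in A}M(\bar x\mid\phi)\le1.$$
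Lemmas 1 and 3(a) now give $\log R(x)=\mathrm{DU}(x)+O(1)$. The losses in Theorems 2 and 3 are therefore the price of using one $\phi$ at all times.

## 5 Proof of Theorem 1 and Corollary 1

Suppose that every forecasting system agreeing with $\pi$ violates one of the required bounds by time $n$. Different systems may do so at different times, but in all cases we respond by raising the gambler's capital at $\pi^n$. We show that these responses are cheap in total, which contradicts the maximality of $U$.

### Bad sequences

Let $j,s\ge1$ be integers. Say that $\phi$ *$(j,s)$-fails* on $z\in\Pi^\diamond$ if at least one of the following holds:

- **(F1)** $m(\bar z\mid\phi)/\mathbb P_\phi(\bar z)>4^jU_s(z)$.
- **(F2)** For some integer $d\ge0$, we have $U_s<2^d$ on all prefixes of $z$, and $\mathrm{DT}(\bar z,\phi)>d+K(d)+2j$.

Since $U_s$ is computable and $K$ is upper semicomputable, this is an effectively open condition on $(z,\phi)$, uniformly in $j$ and $s$.

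Call $x\in\Pi^\diamond$ *$(j,s)$-bad* if it has an extension $\pi\in\Pi$ such that every $\phi$ agreeing with $\pi$ $(j,s)$-fails on some prefix of $x$.

The systems agreeing with $\pi$ are obtained by overwriting an arbitrary $\psi\in\Phi$ along $\bar\pi$ with the forecasts of $\pi$. This operation is computable in $(\psi,\pi)$. Applying (E3) first to $\psi$ and then to the part of $\pi$ after $x$, we see that the set of $(j,s)$-bad sequences is effectively open, uniformly in $j$ and $s$. Hence the functions
$$R_j(x):=\sup\{U_s(x)\mid x\text{ is }(j,s)\text{-bad}\},\qquad\sup\emptyset:=0,$$
are lower semicomputable uniformly in $j$.

### The cost of bad sequences

We claim that
$$\hat R_j(\Box)\le2\cdot4^{-j}.\tag{7}$$
By (1), it suffices to take a cut $A$ in which each $x$ is $(j,s(x))$-bad and to prove
$$\sum_{x\in A}P(x)U_{s(x)}(x)\le2\cdot4^{-j}.\tag{8}$$

For each $x\in A$ choose an extension $\pi_x$ witnessing that $x$ is bad. Take a forecasting system that agrees with all elements of $A$. For each $x\in A$, redefine it on the extensions of $\bar x$ so that it agrees with $\pi_x$. The strings $\bar x$ are incomparable, so these changes do not conflict and do not affect any proper prefix of any $\bar x$. The resulting system $\phi$ agrees with every $\pi_x$. It therefore $(j,s(x))$-fails on a prefix of each $x\in A$.

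Choose one failure for each $x\in A$ and label $x$ as follows.

- If the failure is (F1) on a prefix $z$, the label is $z$.
- If it is (F2) with the number $d$, the label is $(d,z)$, where $z$ is the shortest prefix of $x$ with $\mathrm{DT}(\bar z,\phi)>d+K(d)+2j$. In this case $U_{s(x)}(z)<2^d$.

Let $B\subseteq A$ consist of the elements with a given label, and let $s:=\max_{x\in B}s(x)$. Since $B$ is a cut above $z$, inequality (2) gives
$$\sum_{x\in B}P(x)U_{s(x)}(x)\le\sum_{x\in B}P(x)U_s(x)\le P(z)U_s(z).\tag{9}$$
Moreover, $s=s(x)$ for some $x\in B$, so the inequality attached to the label holds with this $s$.

For a label $z$, condition (F1) bounds the right-hand side of (9) by $4^{-j}m(\bar z\mid\phi)$. Distinct labels $z$ have distinct outcome strings, because $\phi$ agrees with all of them. These labels contribute at most $4^{-j}$ to (8).

For a label $(d,z)$, the right-hand side of (9) is at most $2^d\,\mathbb P_\phi(\bar z)$. For fixed $d$ the strings $\bar z$ are incomparable, and $T(\cdot,\phi)>d+K(d)+2j$ on all their infinite extensions. These labels contribute at most
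$$\sum_d2^d\,2^{-d-K(d)-2j}\le4^{-j}.$$
This proves (8), and hence (7).

### Choosing the forecasting system

By (7), $\sum_{j\ge1}2^{j-1}\hat R_j$ is a lower semicomputable superfarthingale with initial value at most 1. So it is at most $cU$ for a constant $c$. Fix $j$ with $2^{j-1}>c$. By Lemma 2, $R_j(x)<U(x)$ whenever $P(x)>0$. For each such $x$ there is consequently an $s$ for which $x$ is not $(j,s)$-bad.

Fix $\pi$, with outcomes $\omega$. Let $\Phi_n$ be the set of $\phi$ that agree with $\pi$ and satisfy, for all $k\le n$,
$$\mathrm{DK}(\omega^k,\phi)\le\mathrm{DU}(\pi^k)+2j,\tag{10}$$
$$\mathrm{DT}(\omega^k,\phi)\le d+K(d)+2j\quad\text{for all integers }d\ge0\text{ with }d>\max_{l\le k}\mathrm{DU}(\pi^l).\tag{11}$$
The sets $\Phi_n$ decrease, and they are closed by lower semicontinuity.

Suppose $P(\pi^n)>0$, and choose $s$ such that $\pi^n$ is not $(j,s)$-bad. Then some $\phi$ agreeing with $\pi$ does not $(j,s)$-fail on any prefix of $\pi^n$. Since $U_s\le U$, this $\phi$ belongs to $\Phi_n$.

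If $P(\pi^n)>0$ for all $n$, compactness gives $\phi\in\bigcap_n\Phi_n$. Otherwise let $n$ be the last index with $P(\pi^n)>0$, and take $\phi\in\Phi_n$. For $k>n$ we have $\mathrm{DU}(\pi^k)=\infty$, so (10) and (11) hold trivially. In both cases $\phi$ satisfies (10) and (11) for all $k$.

Now (10) and Lemma 3(a,b) give (4) and (5). Applying (11) to $d+1$ gives (6). The number $j$ does not depend on $\pi$, so Theorem 1 is proved. □

### Corollary 1

Take the supremum over $n$ in (6) and in Lemma 3(a,c). □

## 6 Proof of Theorems 2 and 3

In both proofs we watch $U$ being approximated from below and build a uniform semimeasure in response.

A *node* is an element of $\Pi^\diamond$ whose forecasts are rational and lie in $(0,1)$. For a node $v$ put $u(v):=P(v)U(v)$. Then $0<u(v)\le1$ and
$$u(v)\ge u(v,p,0)+u(v,p,1).\tag{12}$$
If $u(v)$ exceeds a given rational number, an algorithm eventually discovers this.

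A uniform semimeasure is *located at* $v$ if it vanishes on the strings incomparable with $\bar v$. It is then located at every prefix of $v$ as well. A *weight $a$ on $v$* is the uniform semimeasure equal to $a$ on the prefixes of $\bar v$ and to 0 elsewhere. To use a semimeasure *for $\phi\in O$*, where $O$ is effectively open, means to multiply it by the indicator of $O$.

We specify a semimeasure $\mu$ by enumerating uniform semimeasures, its *components*. If $f$ is their supremum, then
$$\mu(y\mid\phi):=\sup_B\sum_{y'\in B}f(y'\mid\phi),\tag{13}$$
where $B$ ranges over the finite sets of pairwise incomparable extensions of $y$. This function is lower semicomputable, and for each $\phi$ it is the least function above $f$ that satisfies (3). It is located at $v$ if all components are. Its minimality gives three rules for bounding its mass at a given $\phi$:

- The masses of groups of components at most add.
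- Weights on prefixes of a single node together have mass equal to the largest of them.
- A weight $a$ on $v$ and a semimeasure of mass $a'$ located at $v$ together have mass $\max(a,a')$.

The last two rules hold because in those cases the pointwise maximum already satisfies (3).

### Theorem 2

The convergent case follows from (5) and $K\le g+O(1)$. For the divergent case, let $X$ be the set of nodes with forecasts in $\{1/3,2/3\}$, and put
$$\rho_r(n):=\frac14\sum_{i=0}^{r-1}2^{-g(n+2i+1)}.$$
Say that $\mu$ *catches* $\phi$ at a node $z$ if $\mu(\bar z\mid\phi)\ge2^{g(|z|)}u(z)$.

**Lemma 4.** *Given an integer $r\ge0$, a node $v\in X$ and a rational $\sigma>0$, we can effectively find a uniform semimeasure $\mu$, located at $v$ and of mass everywhere at most $\sigma$, with the following property. If $u(v)\le\sigma\rho_r(|v|)$, then $v$ has an extension $x\in X$ such that $\mu$ catches every $\phi$ agreeing with $x$ at some prefix of $x$ longer than $v$.*

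The proof presents $U$ with a dilemma of the rent-or-buy kind familiar from on-line algorithms. The value of $\phi$ at one auxiliary node decides which of two strategies we use for $\phi$. After $U$ has responded, we choose the forecast at that node so as to keep the strategy that did better.

*Proof.* We use induction on $r$. For $r=0$ take $\mu:=0$, since $u(v)>0$. For $r\ge1$ put $\gamma:=2^{-g(|v|+1)}$ and $\rho:=\rho_{r-1}(|v|+2)$. The premise of the property then reads
$$u(v)\le\sigma(\rho+\gamma/4).\tag{14}$$
Let $z:=(v,1/3,0)$. If $\rho<\gamma/2$, let $\mu$ be the weight $\sigma$ on $z$. Under (14) we have $u(z)\le\sigma\gamma$, so $x:=z$ works.

Suppose $\rho\ge\gamma/2$, and put $\varepsilon:=\gamma/(4\rho)\le1/2$. Define
$$b:=(v,\tfrac13,1),\quad z_0:=(z,\tfrac13,0),\quad z_1:=(z,\tfrac13,1),\quad b_1:=(b,\tfrac13,0),\quad b_2:=(b,\tfrac23,0).$$
The last four nodes have length $|v|+2$. For such a node $w$, let $\mu[w,a]$ be the semimeasure given by the induction hypothesis for $(r-1,w,a\sigma)$. Write $\theta:=\phi(\bar b)$.

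We start with two components: the weight $\sigma/2$ on $z$ for $\theta<3/5$, and $\mu[z_0,\varepsilon]$ for $\theta>2/5$. We then wait until we discover one of
$$\text{(i)}\ \ u(z_0)>\sigma\gamma/4,\qquad\qquad\text{(ii)}\ \ u(z)>\sigma\gamma/2,$$
and act only on the first discovery.

- In case (i), add $\mu[z_1,1/2]$ for all $\phi$, and add $\mu[b_1,1/2]$ for $\theta<2/5$.
- In case (ii), add $\mu[b_2,1-\varepsilon]$ for $\theta>3/5$.

In units of $\sigma$, the mass is bounded as follows.

| Case | Range of $\theta$ | Bound on the mass |
|---|---|---|
| no discovery | all | $\max(1/2,\varepsilon)$ |
| (i) | $\theta<2/5$ | $\max(1/2,1/2)+1/2$ |
| (i) | $\theta\ge2/5$ | $\max(1/2,\varepsilon+1/2)$ |
| (ii) | $\theta>3/5$ | $\varepsilon+(1-\varepsilon)$ |
| (ii) | $\theta\le3/5$ | $\max(1/2,\varepsilon)$ |

Every bound is at most 1. It remains to find $x$, assuming (14).

*No discovery.* Here $u(z_0)\le\sigma\gamma/4=\varepsilon\sigma\rho$, so the induction hypothesis gives an extension $x$ of $z_0$. If $\phi$ agrees with $x$ and $\theta>2/5$, then $\phi$ is caught by $\mu[z_0,\varepsilon]$. If $\theta\le2/5$, then $\phi$ is caught at $z$, because $\mu(\bar z\mid\phi)\ge\sigma/2\ge u(z)/\gamma$.

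*Case* (i). By (12) and (14),
$$u(z_1)+u(b_1)\le u(v)-u(z_0)<\sigma\rho.$$
So the induction hypothesis gives an extension $x$ of $z_1$ or of $b_1$. The corresponding component is used for every $\phi$ agreeing with $x$: the first is used for all $\phi$, and agreement with $b_1$ forces $\theta=1/3$.

*Case* (ii). By (12) and (14),
$$u(b_2)\le u(v)-u(z)<\sigma(\rho-\gamma/4)=(1-\varepsilon)\sigma\rho.$$
The induction hypothesis gives an extension $x$ of $b_2$. Every $\phi$ agreeing with $x$ has $\theta=2/3$ and is caught by $\mu[b_2,1-\varepsilon]$. □

Choose $e\in\{0,1\}$ with $\sum_i2^{-g(e+2i+1)}=\infty$. Enumerate computably and without repetition the nodes $v_1,v_2,\ldots$ of $X$ whose length has the parity of $e$. For each $i$ compute $r$ with $4^{-i}\rho_r(|v_i|)\ge1$, and let $\mu_i$ be given by Lemma 4 for $(r,v_i,4^{-i})$. The premise of the lemma holds because $u\le1$. The uniform semimeasure $\sum_i2^i\mu_i$ has mass at most 1, so there is a constant $c$ with $2^i\mu_i\le cM$ for all $i$.

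Start from any $v_i$ and pass to the extension $x$ given by the lemma. Extend $x$ to a longer node in the list, and repeat. This produces $\pi\in\Pi$. If $\phi$ agrees with $\pi$, then for each $v_i$ used there is $n>|v_i|$ with
$$\mathrm{DM}(\omega^n,\phi)-\mathrm{DU}(\pi^n)=\log\frac{M(\omega^n\mid\phi)}{u(\pi^n)}\ge g(n)+i-\log c.$$
The indices $i$ used are distinct, so they tend to infinity. Theorem 2 follows. □

### Theorem 3

Fix an integer $L\ge2$ and put $N:=2^L$. The following construction is uniform in $L$.

**Lemma 5.** *Suppose we are given $i\in\{0,\ldots,N-1\}$, a node $v$, an integer $d\ge0$ and a rational $\sigma>0$ with*
$$2^dP(v)\ge4N\sigma.\tag{15}$$
*We can effectively find a uniform semimeasure $\mu$, located at $v$ and of mass everywhere at most $\sigma$, with the following property. If $u(v)\le i\sigma/4$ and $U\le2^d$ on all prefixes of $v$, then there are a node $x$ extending $v$ and an integer $d'\in[d,d+3Li]$ such that*

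- *$U\le2^{d'}$ on all prefixes of $x$;*
- *every $\phi$ agreeing with $x$ satisfies $\mu(\bar z\mid\phi)\ge2^{d'}P(z)$ for some prefix $z$ of $x$.*

*Proof.* We use induction on $i$. For $i=0$ take $\mu:=0$. Let $i\ge1$ and $h:=\sigma/(2N)$.

Choose distinct rationals $\theta_0,\ldots,\theta_L$ in $(1-1/(8N^2),1)$, and rational open intervals $J_e\ni\theta_e$ with disjoint closures. Let $I_e$ be $[0,1]$ with the closures of all $J_{e'}$, $e'\ne e$, removed. The sets $I_e$ are effectively open in $[0,1]$ and cover it. A point of $J_e$ lies in no $I_{e'}$ with $e'\ne e$.

*The construction.* We proceed in rounds, starting with $v_1:=v$ and $O_1:=\Phi$. Round $t$ has four steps.

1. Put $q:=h/(2^dP(v_t))$, $b_t:=(v_t,q,0)$ and $c_{t,0}:=(v_t,q,1)$. For $j<L$ put $c_{t,j+1}:=(c_{t,j},1/2,0)$, so that $2^dP(c_{t,j})=2^{-j}h$ for $0\le j\le L$. For each $e\in\{0,\ldots,L\}$, add the weight $2^{-e}h$ on $c_{t,e}$ for those $\phi\in O_t$ with $\phi(\bar b_t)\in I_e$.
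2. Wait until some $j\in\{0,\ldots,L\}$ with $U(c_{t,j})>2^d$ is discovered. Put $e:=L$ if $j=0$, and $e:=j-1$ otherwise. Put $\sigma_t:=2^{-e}h$.
3. If $j>0$, put $w_t:=(c_{t,e},1/2,1)$. Add, for $\phi\in O_t$, the semimeasure given by the induction hypothesis for $(i-1,w_t,d+3L,\sigma_t)$. If $j=0$, skip this step.
4. Put $v_{t+1}:=(b_t,\theta_e,1)$ and $O_{t+1}:=\{\phi\in O_t\mid\phi(\bar b_t)\in J_e\}$. Stop if $\sigma_1+\dots+\sigma_t>\sigma-2h$. Otherwise start round $t+1$.

Every $\phi$ that agrees with $v_t$ belongs to $O_t$.

Since $\sigma_t\ge h/N=\sigma/(2N^2)$, at most $2N^2$ rounds are started. By (15), $2^{-d}h\le P(v)/(8N^2)$. Hence
$$P(v_{t+1})=\theta_e\bigl(P(v_t)-2^{-d}h\bigr)\ge P(v_t)-\frac{P(v)}{4N^2}.$$
It follows that $P\ge P(v)/2$ at all the nodes $v_t$ and $b_t$, and that $0<q<1$ in every round. The use of the induction hypothesis in step 3 is allowed, because $2^{d+3L}P(w_t)=N^3\sigma_t/2\ge4N\sigma_t$.

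*The mass.* Fix $\phi$, and let $t$ be the last round started with $\phi\in O_t$. In a round $r<t$ we have $\phi(\bar b_r)\in J_e$, where $e$ is the index chosen in that round. The only weight used for $\phi$ is then $\sigma_r$ on $c_{r,e}$. The component from step 3, if present, is located at $c_{r,e}$ and has mass at most $\sigma_r$. So round $r$ contributes at most $\sigma_r$.

In round $t$ the weights lie on one branch and contribute at most $h$, and step 3 contributes at most $h$. Later rounds contribute nothing. The total is at most $(\sigma-2h)+2h=\sigma$.

*The property.* Assume its premises. Every node $z$ extending $v$ has $U(z)\le u(v)/P(z)\le N\sigma/(4P(z))$. At the nodes $v_t$ and $b_t$ we have $2^dP\ge2N\sigma$, and so $U\le2^d$. At the nodes $c_{t,j}$ and $w_t$ we have $2^dP\ge\sigma/(2N^2)$, and so $U\le2^dN^3=2^{d+3L}$.

Suppose round $t$ waits forever, and take $x:=c_{t,L}$ and $d':=d$. Then $U\le2^d$ on all prefixes of $x$. A system $\phi$ agreeing with $x$ lies in $O_t$ and has $\phi(\bar b_t)\in I_e$ for some $e$. Therefore $\mu(\bar c_{t,e}\mid\phi)\ge2^{-e}h=2^dP(c_{t,e})$, as required.

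Suppose instead that every round ends. If round $t$ discovers $j=0$, then
$$u(c_{t,0})>h=N\sigma_t\ge(i+1)\sigma_t/4.$$
If it discovers $j>0$ and $u(w_t)>(i-1)\sigma_t/4$, then (12) gives
$$u(c_{t,0})\ge u(c_{t,j})+u(w_t)>\sigma_t/2+(i-1)\sigma_t/4=(i+1)\sigma_t/4.$$
If all rounds were of these two kinds, we would have
$$u(v)\ge\sum_tu(c_{t,0})>\frac{i+1}4\Bigl(1-\frac1N\Bigr)\sigma\ge\frac{i\sigma}4,$$
contrary to the premise. So some round has $j>0$ and $u(w_t)\le(i-1)\sigma_t/4$. We have also shown that $U\le2^{d+3L}$ on all prefixes of $w_t$. The induction hypothesis now supplies $x$ and $d'$. Its semimeasure is used for every $\phi$ agreeing with $x$, since all such $\phi$ lie in $O_t$. □

For $k=1,2,\ldots$ apply Lemma 5 with
$$L:=2^k,\qquad i:=N-1,\qquad v:=\Box,\qquad d:=2N,\qquad\sigma:=8/N.$$
Condition (15) holds, and so do both premises, since $u(\Box)=U(\Box)\le1$. Call the resulting semimeasure $\mu_k$. The sum over $k$ of $N\mu_k/(16k^2)$ has mass at most 1, so it is dominated by a multiple of $M$.

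The lemma gives a node $x$ and an integer $d'$ with $N\le d'\le4LN$. Extend $x$ to $\pi\in\Pi$ by forecasts $1/2$, each time choosing an outcome that does not increase $U$. Then
$$\mathrm{DU}(\pi)\le d',\qquad\mathrm{DM}(\pi)\ge d'+L-2\log k-O(1).$$
Here $L\ge\log d'-k-2$ and $k\le\log\log d'$. For all large $k$ we get $\mathrm{DM}(\pi)\ge d'+\log d'-2\log\log d'$. Since $d'\to\infty$, Theorem 3 follows. □

## 7 Conclusion

We end by identifying the cause of the losses and stating what remains open.

### The theory without algorithms

Vovk and Shen [17] also consider their theory with the algorithms removed. In that setting the losses in Theorems 2 and 3 disappear. The next proposition applies in particular to $S=2^{\mathrm{DM}}$.

**Proposition 1.** *Let $S:\Omega^\diamond\times\Phi\to[0,\infty]$ be lower semicontinuous, with $S(\Box,\phi)\le1$ and*
$$S(y,\phi)\ge(1-\phi(y))S(y0,\phi)+\phi(y)S(y1,\phi)$$
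*for all $y$ and $\phi$. There is a superfarthingale $V$, not necessarily lower semicomputable, with $V(\Box)=1$ and the following property. For every $\pi\in\Pi$, with outcomes $\omega$, some $\phi$ agreeing with $\pi$ satisfies $S(\omega^n,\phi)\le V(\pi^n)$ for all $n$.*

*Proof.* Write $\phi_y$ for the forecasting system $y'\mapsto\phi(yy')$. We define $V(x)$ and closed sets $F_x\subseteq\Phi$ by induction, keeping two conditions: $S(\bar x,\cdot)\le V(x)$ on $F_x$, and $\phi\mapsto\phi_{\bar x}$ maps $F_x$ onto $\Phi$. Start with $V(\Box):=1$ and $F_\Box:=\Phi$.

Given $x$ and $p$, for $a\in\{0,1\}$ and $\psi\in\Phi$ put
$$H_a(\psi):=\min\{S(\bar xa,\phi)\mid\phi\in F_x,\ \phi(\bar x)=p,\ \phi_{\bar xa}=\psi\}.$$
The set is non-empty and compact, so the minimum is attained. Define
$$V(x,p,a):=\sup_\psi H_a(\psi),\qquad F_{(x,p,a)}:=\{\phi\in F_x\mid\phi(\bar x)=p,\ S(\bar xa,\phi)\le V(x,p,a)\}.$$
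Both conditions are preserved.

For any $\psi_0,\psi_1\in\Phi$, some $\phi\in F_x$ has $\phi(\bar x)=p$, $\phi_{\bar x0}=\psi_0$ and $\phi_{\bar x1}=\psi_1$. Hence
$$(1-p)H_0(\psi_0)+pH_1(\psi_1)\le S(\bar x,\phi)\le V(x).$$
Taking suprema shows that $V$ is a superfarthingale. By compactness $\bigcap_nF_{\pi^n}$ is non-empty, and any of its elements is a suitable $\phi$. □

### Open problems

Theorem 2 settles the computable error terms as functions of time. As a function of the deficiency, the loss is determined only up to $O(\log\log d)$.

*Question 1.* Let $g$ be as in Theorem 2, with $\sum_d2^{-g(d)}=\infty$. Is $\mathrm{DM}(\pi)-d-g(d)$ unbounded above on the pairs $(\pi,d)$ with $\mathrm{DU}(\pi)\le d$?

We have treated binary outcomes and deterministic forecasting systems. The optimal error terms for general outcome spaces and for randomized systems remain to be found.

## A Effective topology

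All our spaces are built from $[0,1]$ and $\{0,1\}$ by countable products and disjoint unions, and carry their usual rational bases. A set is *effectively open* if it is the union of a recursively enumerable family of basic sets. A function $f$ is *lower semicomputable* if the sets $\{f>r\}$ are effectively open uniformly in rational $r$. A real-valued $f$ is *computable* if both $f$ and $-f$ are lower semicomputable. The following facts are standard (see [3, 7]) and hold uniformly.

**(E1)** Lower semicomputable functions with values in $[0,\infty]$ are closed under finite products, sums and suprema of computable sequences, and substitution of computable maps. They include the indicators of effectively open sets and the reciprocals of non-negative computable functions.

**(E2)** These functions can be enumerated effectively. Each is the limit of a non-decreasing computable sequence of computable functions $f_s$ with values in $[0,\infty)$. On $\Pi^\diamond$ and $\Omega^\diamond\times\Phi$ we may take $f_s$ to vanish on sequences longer than $s$.

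**(E3)** Let $Y$ be one of the effectively compact spaces $[0,1]$, $\Omega$, $\Pi$, $\Phi$. If $G\subseteq Z\times Y$ is effectively open, so are $\{z\mid\exists y:(z,y)\in G\}$ and $\{z\mid\forall y:(z,y)\in G\}$. Hence suprema and minima over $Y$ preserve both lower semicomputability and computability.

For completeness we include the usual construction of the universal objects.

**Lemma 6.** *The functions $U$, $M$ and $m$ described in Sections 2 and 3 exist.*

*Proof.* For a non-negative function $f$ define its *closure* and its *cost* as follows.

- For $U$, the closure is $\hat f$ and the cost is $\hat f(\Box)$.
- For $M$, the closure is given by (13) and the cost is the supremum of its mass over $\phi$.
- For $m$, the closure is $f$ and the cost is $\sup_\phi\sum_yf(y\mid\phi)$.

In each case the cost is monotone and commutes with non-decreasing limits.

Let $f_{l,s}$ be the approximations from (E2) to the $l$th lower semicomputable function $f_l$. Their costs are uniformly computable, by Lemma 1 and (E3). Let $f'_l$ be the supremum of 0 and those $f_{l,s}$ whose cost is less than 2. Then $f'_l$ is lower semicomputable uniformly in $l$ and has cost at most 2. It equals $f_l$ whenever $f_l$ has cost at most 1. The sum over $l\ge1$ of the closures of the $f'_l$, with coefficients $2^{-l-1}$, is the required largest function. □
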